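\documentclass[10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Noisy Kuramoto networks forced on a few oscillators]{Response and attainable invariant densities for noisy Kuramoto networks forced on a few oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

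\begin{abstract}
We consider a finite network of phase oscillators with independent additive noises, in which only some oscillators can be forced, by an arbitrary bounded feedback of the full state. Each unforced oscillator is coupled sinusoidally to at least one forced oscillator, and the smooth interaction among the unforced ones is arbitrary. We ask which stationary statistics of the unforced oscillators can be changed. The answer depends on the largest number $N$ of unforced oscillators having the same links, up to sign, to the forced ones.

For $1<p<\infty$, every non-constant $L^p$ observable of the unforced oscillators has a non-zero linear response to some forcing if and only if $N\le 2p+2$. Otherwise, infinitely many independent observables have an expectation that no forcing can alter. If the strength $\lambda$ of the links is also free, the internal interaction being fixed, then the attainable joint densities are dense among the $L^q$ probability densities, $1\le q<\infty$, if and only if $(N-4)q\le N-2$. Finally, every $C^2$ density is attained up to an error $O(\lambda^{-1}\log\lambda)$ in total variation, and for $N\ge5$ this order is sharp for an open and dense set of targets.
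\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Linear response describes the first-order change of a stationary expectation when the dynamics is perturbed, see \cite{HM} for stochastic systems. It leads to two control problems. In the \emph{linear request} problem one looks for a perturbation with a prescribed effect \cite{GP,Kl}. In the \emph{optimal response} problem one looks for the admissible perturbation with the largest effect on a given observable \cite{AFG}. Del Sarto, Flandoli, Galatolo, Jain and Ni \cite{DFGJN} treat the second problem for drift perturbations of a stochastic differential equation on $\T^d$. They show that an observable in $L^2$ has a unique optimal perturbation in the unit ball of a Hilbert space of bounded fields, under the hypothesis that its response does not vanish identically on that space. In their largest example, twenty noisy Kuramoto oscillators are steered by a force applied to just two of them.

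This example raises a question. \emph{When only a few oscillators can be forced, which statistics of the others can be changed at all?} In particular, when does the hypothesis above hold? Since the noise is non-degenerate and the network is connected, one may expect that every observable responds. On the other hand, without noise, identical oscillators receiving the same sinusoidal input move by a common M\"obius transformation, and their cross ratios are conserved whatever the input is. These are the constants of motion of Watanabe and Strogatz \cite{WS}, in the form given by Marvel, Mirollo and Strogatz \cite{MMS}. Independent noises destroy them.

We show that the constants of motion nevertheless leave an exact trace in the noisy system, and that this trace is visible only below a critical integrability exponent. For instance, consider an all-to-all Kuramoto network in which one oscillator is forced by a feedback of the full state. If there are at most seven oscillators, every non-constant $L^2$ observable of the unforced ones responds. If there are eight or more, an infinite-dimensional space of such observables has expectation zero for every forcing and every coupling constant. In the twenty-oscillator network, these observables exist in $L^p$ for $1<p<8$, and not in $L^8$.

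We then leave the linear regime and find that the same threshold governs the set of all attainable invariant densities. Below the dual exponent there is no obstruction. If its links are strong enough, a single forced oscillator can give the others approximately any prescribed joint law, however many they are. We also determine the order of the error in total variation.

The following picture explains the results, although the proofs do not rely on it. The input cannot change the cross ratios of $N$ oscillators, but it can compress the oscillators into a cluster of width $s$. There the noise renews the cross ratios in a time $s^2$, and the feedback can release the cluster when they have the desired values. The least singular such cluster contains all the oscillators but one, and fills a volume $s^{N-2}$. The detour therefore costs $s^{2-(N-2)/p}$ in $L^q$, where $1/p+1/q=1$. With links of strength $\lambda$, compression and release take a time $\lambda^{-1}\log\lambda$, which is the classical time scale for leaving an unstable equilibrium \cite{Ki}.

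The closest general result we know is due to Duprez and Lissy \cite[Theorem 1.2]{DL}. They prove local controllability to trajectories of the Fokker--Planck equation on a bounded domain, with a control acting on some components of the drift. Their assumption is that the derivatives of the drift in the controlled directions span the remaining directions at some point. This fails here as soon as the unforced oscillators are more than twice as many as the forced ones. Density stabilisation has also been studied for bracket-generating control fields \cite{EB}, whereas the brackets of the input fields below span only three directions in each group of identically linked oscillators. For oscillators, Li, Dasanayake and Ruths \cite{LDR} study the controllability of deterministic ensembles, and Ito, Kume and Ishii \cite{IKI} steer the one-oscillator phase distribution of a noisy population. The Watanabe--Strogatz reduction has been used with a common noise, which preserves the constants \cite{BPMC}, and has been related to an exact reduction for infinite populations with Cauchy noise \cite{CP}. Our results concern the full joint law of a finite network with independent Gaussian noises. They give necessary and sufficient conditions in a situation where the rank conditions fail, and we have not found the threshold or the rate in the literature.

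Three ingredients are borrowed. The M\"obius structure comes from \cite{WS,MMS}. Separating oscillators with different gains through brackets and polynomial interpolation is a standard device of ensemble control \cite{LK}. The duality between invariant densities and Hamilton--Jacobi inequalities is classical in ergodic control \cite{ABG}. The main new steps are a Liouville property for M\"obius-invariant supersolutions, valid up to and including the critical exponent, and a quantitative version of it for bounded data.

Section \ref{sec:main} contains the statements. In Section \ref{sec:networks} we reduce the forcing to a common input, and in Section \ref{sec:inv} we study the functions which that input leaves invariant. Section \ref{sec:response} deals with linear and optimal response, and Section \ref{sec:attain} with attainable densities. Examples are given in Section \ref{sec:examples}. The estimate behind the rate is proved in Appendix \ref{app}.

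\subsection*{Notation}
We write $\T=\R/2\pi\Z$. Tori carry their normalised Lebesgue measure, which we omit from integrals. The norms of $L^p$ and $W^{2,p}$ are $\|\cdot\|_p$ and $\|\cdot\|_{2,p}$, and $|\cdot|$ is the Euclidean norm. A \emph{density} is a non-negative function with integral one. Vector fields are identified with first-order operators, $\partial_j=\partial/\partial x_j$, and a star denotes the formal adjoint. The constant $C$ may change from line to line.

\section{Main results}\label{sec:main}

Let $m,n\ge1$ and $d=m+n$. The forced phases $Y\in\T^m$ and the unforced phases $X\in\T^n$ solve
\begin{equation}\label{eq:sde}
\left\{
\begin{aligned}
dY^l&=\big(B_l(Y,X)+\eta_l(Y,X)\big)\,dt+d\widetilde W^l, && 1\le l\le m,\\
dX^j&=\Big(F_j(X)+\lambda\sum_{l=1}^m a_{jl}\sin(Y^l-X^j)\Big)dt+dW^j, && 1\le j\le n .
\end{aligned}
\right.
\end{equation}
The Brownian motions are independent, $B$ and $F$ are smooth, $a_{jl}\in\R$, and $\lambda>0$. The perturbation $\eta$ is any element of $L^\infty(\T^d;\R^m)$. The field $F$ contains the natural frequencies and the interactions among the unforced oscillators, and it does not depend on $\lambda$. The field $B$ may depend on $\lambda$. Every Kuramoto network with additive unit noise has this form.

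We assume throughout that
\begin{equation}\label{eq:linked}
a_j:=(a_{j1},\dots,a_{jm})\neq0\qquad\text{for every } j.
\end{equation}
Remark \ref{rem:linked} explains why this is needed. The relation $a_i=\pm a_j$ divides $\{1,\dots,n\}$ into \emph{classes}, and we set
\[
N:=\text{the size of the largest class}.
\]
Thus $N=n$ for all-to-all coupling. Fix a unit vector $\alpha\in\R^m$ with $a_j\cdot\alpha\ne0$ for all $j$. The change of variable $x_j\mapsto x_j+\pi$ reverses the sign of $a_j$, so we may and do assume that
\begin{equation}\label{eq:sign}
a_j\cdot\alpha>0\qquad\text{for every }j .
\end{equation}
Then $a_i=a_j$ whenever $i$ and $j$ are in the same class.

Let $f_{\lambda,\eta}$ be the invariant density of \eqref{eq:sde}, and let $\rho_{\lambda,\eta}(x)=\int f_{\lambda,\eta}(y,x)\,dy$ be the joint density of the unforced oscillators. The sets of \emph{attainable densities} are
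\[
\cM_\lambda:=\{\rho_{\lambda,\eta}:\eta\in L^\infty(\T^d;\R^m)\},\qquad \cM:=\bigcup_{\lambda>0}\cM_\lambda .
\]
For fixed $\lambda$, the response of an observable $\phi\in L^p(\T^n)$, $1<p<\infty$, is
\[
R(\phi,\eta):=\lim_{\delta\downarrow0}\frac1\delta\int\phi\,(\rho_{\lambda,\delta\eta}-\rho_{\lambda,0}).
\]
The limit exists by Lemma \ref{lem:response}. On $\T^n$ we introduce the operators
\[
L:=\tfrac12\Delta+F\cdot\nabla,\qquad
\sC_l:=\sum_j a_{jl}\cos x_j\,\partial_j,\qquad
\sS_l:=\sum_j a_{jl}\sin x_j\,\partial_j,
\]
and we write $Du:=(\sC_1u,\sS_1u,\dots,\sC_mu,\sS_mu)$. Our first result identifies the observables that do not respond.

\begin{theorem}[Observables with no response]\label{thm:response}
Assume \eqref{eq:linked}. Let $\lambda>0$, $1<p<\infty$ and $\phi\in L^p(\T^n)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $R(\phi,\eta)=0$ for every $\eta\in C^\infty(\T^d;\R^m)$.
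\item[(b)] $\int\phi\rho$ has the same value for all $\rho\in\cM$.
\item[(c)] $\phi=c+Lu$ for some $c\in\R$ and some $u\in W^{2,p}(\T^n)$ with $Du=0$.
\end{enumerate}
If $N\le2p+2$, only constants have these properties. If $N>2p+2$, the observables having them form an infinite-dimensional space.
\end{theorem}

Thus an observable that does not respond to first order cannot be moved by a forcing of any size. The next theorem shows that these observables are the only obstruction to the approximation of a prescribed law.

\begin{theorem}[Attainable densities]\label{thm:dense}
Assume \eqref{eq:linked} and let $1\le q<\infty$. The set $\cM$ is dense, for the $L^q$ norm, in the set of all densities belonging to $L^q(\T^n)$ if and only if
\[
(N-4)\,q\le N-2 .
\]
In that case smooth perturbations suffice.
\end{theorem}

Neither threshold depends on $F$, and the exponent $q=1$ is always allowed. For that exponent we can say how strong the links have to be.

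\begin{theorem}[Rate in total variation]\label{thm:rate}
Assume \eqref{eq:linked}.
\begin{enumerate}
\item[(i)] There are $C$ and $\lambda_0$, depending only on $F$ and $(a_{jl})$, such that for every density $\rho\in C^2(\T^n)$ and every $\lambda\ge\lambda_0$,
\[
\dist_{L^1}(\rho,\cM_\lambda)\le C\,\|L^*\rho\|_\infty\,\frac{\log\lambda}{\lambda}.
\]
\item[(ii)] If $N\ge5$, then for every $\rho$ in a $C^2$-open and dense subset of the $C^2$ densities,
\[
\liminf_{\lambda\to\infty}\ \frac{\lambda}{\log\lambda}\,\dist_{L^1}(\rho,\cM_\lambda)>0 .
\]
\end{enumerate}
\end{theorem}

The positive statements use feedbacks that depend on all the phases, and we impose no bound on their size. The negative statements hold a fortiori for any smaller class of feedbacks. We do not determine the sharp rate for $N\le4$, or in $L^q$ for $q>1$.

\section{Forced oscillator networks on \texorpdfstring{$\T^d$}{Td}}\label{sec:networks}

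\subsection{Preliminaries}\label{ss:prelim}
We collect some standard facts about an operator $\cA=\frac12\Delta+b\cdot\nabla$ with bounded drift on a torus. The time-one transition density is bounded above and below by positive constants that depend only on $\|b\|_\infty$ and the dimension \cite[Proposition 5]{DFGJN}. The unique invariant density $f$ obeys the same bounds. For $1<p<\infty$ we have $\int f\,\cA u=0$ for all $u\in W^{2,p}$, and for $\phi\in L^p$ the Poisson equation
\begin{equation}\label{eq:poisson}
\cA u=\int\phi f-\phi,\qquad\int u=0,
\end{equation}
has a unique solution in $W^{2,p}$. Doeblin's argument and the Calder\'on--Zygmund estimate give $\|u\|_{2,p}\le C\|\phi\|_\infty$, where $C$ depends only on $p$, $\|b\|_\infty$ and the dimension.

If $b$ is smooth, then so is $f$, and the Fredholm alternative gives two more facts. The equation $\cA^*g=h$ has a smooth solution for every smooth $h$ with $\int h=0$. The equation $\cA u=\mu$ has a distributional solution $u\in L^1$ for every finite signed measure $\mu$ with $\int f\,d\mu=0$. Indeed $\mu\in W^{-1,r}$ for $r>1$ close to $1$, and one finds $u\in W^{1,r}$.

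\subsection{Reduction to a common input}
Let $\sigma(y):=(\sin y_1,-\cos y_1,\dots,\sin y_m,-\cos y_m)$, so that $|\sigma|=\sqrt m$. The generator of \eqref{eq:sde} is
\begin{equation}\label{eq:gen}
\cA_\eta=\tfrac12\Delta_y+(B+\eta)\cdot\nabla_y+L+\lambda\,\sigma(y)\cdot D .
\end{equation}
For $\Lambda>0$, let $\cK_\Lambda$ be the set of invariant densities of the operators $L+Z\cdot D$ on $\T^n$, where $Z\in C^\infty(\T^n;\R^{2m})$ and $|Z|\le\Lambda$. A smooth positive density $f$ is invariant for $L+Z\cdot D$ exactly when
\[
L^*f+D^*(fZ)=0.
\]
This equation and the constraint $|fZ|\le\Lambda f$ are preserved by convex combinations of the pairs $(f,fZ)$. Hence $\cK_\Lambda$ is convex. The next lemma shows that the forced oscillators can reproduce any such input exactly.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\lambda>0$.
\begin{enumerate}
\item[(i)] If $f\in\cM_\lambda$ and $u\in W^{2,p}(\T^n)$ with $1<p<\infty$, then
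$\big|\int fLu\big|\le\lambda\sqrt m\int f\,|Du|$.
\item[(ii)] If $\Lambda=\lambda/(3\sqrt m)$, every element of $\cK_\Lambda$ equals $\rho_{\lambda,\eta}$ for a smooth $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Regard $u$ as a function on $\T^d$, and use $\int f_{\lambda,\eta}\,\cA_\eta u=0$ together with \eqref{eq:gen}.

(ii) Let $f$ be invariant for $L+Z\cdot D$, with $|Z|\le\Lambda$, and set
\[
\tilde f(y,x):=f(x)\Big(1+\frac2\lambda\,Z(x)\cdot\sigma(y)\Big).
\]
This function is smooth and positive. Since $\int\sigma\,dy=0$ and $\int\sigma\otimes\sigma\,dy=\frac12\mathrm{Id}$, we have $\int\tilde f\,dy=f$ and $\lambda\int\sigma\tilde f\,dy=fZ$. Therefore $h:=\cA_0^*\tilde f$ satisfies
\[
\int h\,dy=L^*f+D^*(fZ)=0\qquad\text{for every }x.
\]
It follows that $h=\Delta_y\Theta$ for a smooth function $\Theta$ on $\T^d$. With $\eta:=\nabla_y\Theta/\tilde f$ we obtain $\cA_\eta^*\tilde f=h-\operatorname{div}_y(\eta\tilde f)=0$. Thus $\tilde f=f_{\lambda,\eta}$, and its marginal is $f$.
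\end{proof}

\subsection{The group generated by the input}
For a class $I$, define
\[
\sC_I:=\sum_{j\in I}\cos x_j\,\partial_j,\qquad \sS_I:=\sum_{j\in I}\sin x_j\,\partial_j,\qquad \sT_I:=\sum_{j\in I}\partial_j .
\]
These three fields generate the action of the M\"obius group of the circle on the phases in $I$ \cite{MMS}. Let $G$ be the product of these groups over all the classes. It is a connected Lie group acting on $\T^n$.

\begin{lemma}\label{lem:lie}
The Lie algebra generated by the fields $\sC_l,\sS_l$ is the span of all the fields $\sC_I,\sS_I,\sT_I$. Consequently, a distribution $u$ satisfies $Du=0$ if and only if all the latter fields annihilate it, and every $g\in G$ is a finite composition of flow maps of the fields $\pm\sC_l,\pm\sS_l$.
\end{lemma}

\begin{proof}
For a polynomial $P$ on $\R^m$, let $\sC[P]:=\sum_jP(a_j)\cos x_j\,\partial_j$, and define $\sS[P]$ and $\sT[P]$ in the same way. Then
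\[
[\sC[P],\sS[P']]=\sT[PP'],\qquad[\sT[P],\sS[P']]=\sC[PP'],\qquad[\sT[P],\sC[P']]=-\sS[PP'] .
\]
The generators are $\sC[P]$ and $\sS[P]$ with $P$ a coordinate function. By induction on the degree, the Lie algebra contains $\sC[P]$ and $\sS[P]$ for every odd polynomial $P$.

Fix a class $I$. By \eqref{eq:sign}, no $a_i$ equals any $-a_j$. Choose a polynomial $P_0$ equal to $1$ at the common row of $I$ and to $0$ at the other points of $\{\pm a_1,\dots,\pm a_n\}$. The odd polynomial $P(a)=P_0(a)-P_0(-a)$ gives $\sC[P]=\sC_I$ and $\sS[P]=\sS_I$, whose bracket is $\sT_I$. Conversely, the span of these fields is a Lie algebra containing the generators.

The last assertion follows from the Chow--Rashevskii theorem on $G$: if some elements generate the Lie algebra of a connected Lie group, their one-parameter subgroups generate the group, see \cite{JS}.
\end{proof}

\section{Invariant functions}\label{sec:inv}

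\subsection{Functions of the cross ratios}
Fix a class $I$ with $N$ elements and assume $N\ge5$. We work on the open set of full measure where the phases in $I$ are distinct. For distinct $i,j,k,l\in I$, set
\[
d_{ij}:=|e^{\mathrm ix_i}-e^{\mathrm ix_j}|,\qquad Q_{ijkl}:=\frac{d_{ij}d_{kl}}{d_{ik}d_{jl}},\qquad r:=\Big(\sum_{i<j}d_{ij}^{-2}\Big)^{-1/2}.
\]
The function $r$ is comparable to $\min d_{ij}$. Let $\log Q$ be the vector of all the $\log Q_{ijkl}$. We consider the functions
\begin{equation}\label{eq:test}
u=\Psi(\log Q),\qquad\Psi\text{ smooth and compactly supported},
\end{equation}
and we put $E:=\{x:\log Q(x)\in\supp\Psi\}$.

\begin{lemma}\label{lem:cross}
Let $u$ be as in \eqref{eq:test}. Where the phases in $I$ are distinct,
\begin{equation}\label{eq:derivs}
Du=0,\qquad|D\log r|\le C,\qquad|\nabla^iu|+|\nabla^i\log r|\le Cr^{-i}\quad(i=1,2).
\end{equation}
Moreover,
\begin{equation}\label{eq:volume}
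\operatorname{Leb}\big(E\cap\{r\le s\}\big)\le Cs^{N-2}\qquad\text{for all }s>0.
\end{equation}
If $p>1$ and $N>2p+2$, then $u\in W^{2,p}(\T^n)$ and $Du=0$ in the sense of distributions.
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives.} Since $d_{ij}=2|\sin\frac{x_i-x_j}2|$, we have $|\nabla\log d_{ij}|\le Cd_{ij}^{-1}$, $|\nabla^2\log d_{ij}|\le Cd_{ij}^{-2}$, and
\[
\sC_I\log d_{ij}=-\tfrac12(\sin x_i+\sin x_j),\qquad\sS_I\log d_{ij}=\tfrac12(\cos x_i+\cos x_j).
\]
On functions of the phases in $I$, the fields $\sC_l,\sS_l$ are constant multiples of $\sC_I,\sS_I$. Hence $D\log Q=0$ and $|D\log d_{ij}|\le C$. Both $u$ and $\log r$ are functions of the variables $\log d_{ij}$ with bounded first and second derivatives. This proves \eqref{eq:derivs}.

\emph{Step 2: volume.} On $E$ all the $Q_{ijkl}$ are at least $1/M$, for some $M$. Let $x\in E$, and label the phases so that $\delta:=d_{12}$ is the smallest distance in $I$. For distinct $k,l\in I\setminus\{1,2\}$, the triangle inequality gives
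\[
d_{1k}d_{2l}\le M\delta\,d_{kl}\le M\delta\,(d_{1k}+\delta+d_{2l})\le3M\delta\max(d_{1k},d_{2l}).
\]
Thus $\min(d_{1k},d_{2l})\le3M\delta$. It follows that at most one $k\in I$ has $d_{1k}>(3M+1)\delta$. So $N-1$ of the phases lie in an arc of length $Cr$, which gives \eqref{eq:volume}.

\emph{Step 3: regularity.} If $N-2>2p$, then $\int_Er^{-2p}<\infty$ by \eqref{eq:volume}. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The functions $u\,\chi(\log(r/s))$ are smooth on $\T^n$ and converge to $u$ in $L^p$ as $s\to0$. By \eqref{eq:derivs}, their first and second derivatives are bounded by $Cr^{-2}\mathbf 1_E$, uniformly in $s$. Hence $u\in W^{2,p}$, and the almost everywhere identity $Du=0$ holds in distributions.
\end{proof}

\subsection{A Liouville property}
We now show that the exponent in Lemma \ref{lem:cross} cannot be improved. Theorem \ref{thm:dense} requires this for an inequality and not only for an equation.

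\begin{proposition}[Invariant supersolutions]\label{prop:liouville}
Let $1<p<\infty$ and $N\le2p+2$. Suppose that $u\in L^1(\T^n)$ and $\phi\in L^p(\T^n)$ satisfy
\[
Du=0,\qquad Lu\le\phi
\]
in the sense of distributions. Then $u$ is constant.
\end{proposition}

\begin{proof}
It suffices to prove, for each class $I$, that $u$ does not depend on the phases in $I$. By Lemma \ref{lem:lie}, $\sC_Iu=\sS_Iu=\sT_Iu=0$. This settles the case $|I|=1$. Otherwise, write $I=\{1,\dots,k+2\}$, so that $0\le k\le2p$, and let $x'$ denote the phases outside $I$.

\emph{Step 1: coordinates.} On the set of full measure where $x_j\neq x_{k+2}$ for all $j\le k+1$, we use the coordinates $x'$ and
\[
\theta:=x_{k+2}\in\T,\qquad t_j:=\tan\frac{x_j-\theta-\pi}2\in\R\quad(1\le j\le k+1).
\]
In these coordinates,
\[
\partial_\theta=\sT_I,\qquad\sum_j\partial_{t_j}=\sum_{j\in I}\big(1-\cos(x_j-\theta)\big)\partial_j,\qquad\sum_jt_j\partial_{t_j}=-\sum_{j\in I}\sin(x_j-\theta)\,\partial_j .
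\]
These fields are combinations of $\sC_I,\sS_I,\sT_I$ with smooth coefficients, so they annihilate $u$. Decompose $t=\tau\mathbf 1+z$, where $\mathbf 1=(1,\dots,1)$ and $z\in\mathbf 1^\perp$, and identify $\mathbf 1^\perp$ isometrically with $\R^k$. Then $u=U(z,x')$, where $U$ is locally integrable and positively homogeneous of degree zero in $z$. If $k=0$ we are done, so assume $k\ge1$.

Put $\zeta:=(\tau,\theta,x')$. In the coordinates $(z,\zeta)$ the operator $L$ has smooth coefficients. At a point with $z=0$ we have $dt_j=\gamma\,(dx_j-dx_{k+2})$, where $\gamma:=(1+\tau^2)/2$. Thus $dz$ is $\gamma$ times the orthogonal projection of $(dx_1,\dots,dx_{k+1})$ onto $\mathbf 1^\perp$. Consequently, at $z=0$, the terms of $L$ containing two derivatives in $z$ add up to $\frac12\gamma^2\Delta_z$.

\emph{Step 2: blow-up at $z=0$.} Let $L^\dagger$ be the adjoint of $L$ with respect to $dz\,d\zeta$. For every smooth, compactly supported $\varphi\ge0$,
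\begin{equation}\label{eq:weak}
\int U\,L^\dagger\varphi\,dz\,d\zeta\le\int\phi\,\varphi\,dz\,d\zeta .
\end{equation}
Take $\varphi=s^{2-k}\psi(z/s)\chi(\zeta)$, with $\psi,\chi\ge0$ smooth and compactly supported. Its support lies in $E_s:=\{|z|\le Cs,\ \zeta\in\supp\chi\}$, and on that set
\[
L^\dagger\varphi=s^{-k}\Big(\tfrac12\gamma^2\chi(\zeta)\,(\Delta\psi)(z/s)+O(s)\Big).
\]
By the homogeneity of $U$, the left side of \eqref{eq:weak} converges, as $s\to0$, to $\frac12\int U_\chi\Delta\psi\,dz$, where
\[
U_\chi(z):=\int U(z,x')\,\gamma^2\chi(\zeta)\,d\zeta .
\]
By H\"older's inequality, the right side is at most $Cs^{2-k/p}\|\phi\|_{L^p(E_s)}$. This tends to zero, also when $k=2p$, because the measure of $E_s$ tends to zero. Hence $-\Delta U_\chi$ is a non-negative measure on $\R^k$.

\emph{Step 3: conclusion.} The function $U_\chi$ is homogeneous of degree zero, so it has the same mean $\bar U$ on all spheres centred at the origin. For every radial test function $\psi$ we get $\int U_\chi\Delta\psi=\bar U\int\Delta\psi=0$. The measure $-\Delta U_\chi$ therefore vanishes. So $U_\chi$ is harmonic, hence continuous at the origin, hence constant by homogeneity. As $\chi\ge0$ was arbitrary, $U$ does not depend on $z$.
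\end{proof}

\section{Linear and optimal response}\label{sec:response}

In this section $\lambda$ is fixed and we write $f_\eta=f_{\lambda,\eta}$. We first recall the classical expression of the response through the Poisson equation.

\begin{lemma}\label{lem:response}
Let $\phi\in L^p(\T^n)$, $1<p<\infty$, and let $u\in W^{2,p}(\T^d)$ solve \eqref{eq:poisson} for the operator $\cA_0$. Then, for every $\eta\in L^\infty(\T^d;\R^m)$,
\[
R(\phi,\eta)=\int f_0\,\eta\cdot\nabla_yu .
\]
\end{lemma}

\begin{proof}
The identity $\int f_{\delta\eta}\,\cA_{\delta\eta}u=0$ reads
\[
\int\phi\,(f_{\delta\eta}-f_0)=\delta\int f_{\delta\eta}\,\eta\cdot\nabla_yu .
\]
As $\delta\downarrow0$, the densities $f_{\delta\eta}$ stay uniformly bounded and converge to $f_0$ in $L^2$ by \cite[Proposition 20]{DFGJN}. They thus converge in every $L^q$ with $q<\infty$, and the formula follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:response}]
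Assume (a), and let $u$ be as in Lemma \ref{lem:response}. Since $f_0>0$, we have $\nabla_yu=0$, so $u\in W^{2,p}(\T^n)$. The Poisson equation becomes
\[
Lu(x)+\lambda\,\sigma(y)\cdot Du(x)=\int\phi f_0-\phi(x).
\]
The constant function and the components of $\sigma$ are linearly independent. Hence $Du=0$, and (c) holds with $-u$. If (c) holds, Lemma \ref{lem:reduction}(i) gives $\int\phi\rho=c$ for every $\rho\in\cM$, which is (b). Clearly (b) implies (a).

If $N\le2p+2$, Proposition \ref{prop:liouville} shows that $u$ in (c) is constant, and so is $\phi$.

If $N>2p+2$, then $N\ge5$, and by Lemma \ref{lem:cross} every function \eqref{eq:test} can be used in (c). The map $Q$ is continuous and not locally constant, so infinitely many of these functions are non-zero and have disjoint supports. Finally, $L$ has only constants in its kernel. The corresponding observables $Lu$ therefore span an infinite-dimensional space.
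\end{proof}

We can now say when the non-vanishing hypothesis of \cite[Theorem 3]{DFGJN} holds for this class of perturbations.

\begin{corollary}[Optimal response and linear request]\label{cor:opt}
Assume \eqref{eq:linked}. Let $1<p<\infty$ and $\cH=H^s(\T^d;\R^m)$ with $s>d/2$. The functional $R(\phi,\cdot)$ has a unique maximiser on the unit ball of $\cH$ for every non-constant $\phi\in L^p(\T^n)$ if and only if $N\le2p+2$. For $p=2$ this means $N\le6$.

When this condition holds and $\phi_1,\dots,\phi_k\in L^p(\T^n)$ are linearly independent modulo constants, every vector of $\R^k$ equals $(R(\phi_i,\eta))_{i\le k}$ for some smooth $\eta$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:response}, $R(\phi,\cdot)$ is a continuous linear functional on $\cH$. Such a functional has a unique maximiser on the unit ball exactly when it is non-zero. Smooth fields are dense in $\cH$, so Theorem \ref{thm:response} gives the first claim. If the linear map $\eta\mapsto(R(\phi_i,\eta))_i$ on smooth fields were not onto, a non-trivial combination of the $\phi_i$ would satisfy (a), and would thus be constant.
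\end{proof}

\begin{remark}\label{rem:linked}
If $a_j=0$ for some $j$, every smooth function $u(x_j)$ satisfies $Du=0$. Then $Lu$ is a smooth observable with expectation zero under every forcing. This is why we assume \eqref{eq:linked}. For a similar reason we only consider observables of $x$: for every smooth $u(x)$, the function $\cA_0u$ on $\T^d$ has expectation zero under every forcing.
\end{remark}

\section{Attainable densities}\label{sec:attain}

\subsection{The critical exponent}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Let $p\in(1,\infty]$ be conjugate to $q$. The condition $(N-4)q\le N-2$ is equivalent to $N\le2p+2$.

If it fails, then $p<\infty$, and Theorem \ref{thm:response} provides a non-constant $\phi\in L^p$ whose integral is constant on $\cM$. The integral is then constant on the $L^q$ closure of $\cM$, which therefore does not contain all bounded densities.

Suppose now that the condition holds. By Lemma \ref{lem:reduction}(ii), it is enough to show that the convex set $\cK:=\bigcup_\Lambda\cK_\Lambda$ is dense. If a density $\rho\in L^q$ is not in its closure, the Hahn--Banach theorem gives, after subtracting a constant, a function $\phi\in L^p$ with
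\begin{equation}\label{eq:sep}
\int\phi\rho<0\le\int\phi f\qquad\text{for all }f\in\cK .
\end{equation}
If $p=\infty$, we replace $p$ by a finite exponent with $N\le2p+2$.

\emph{Step 1: a positive extension.} Consider the linear space
\[
\cV:=\{f\in C^\infty(\T^n):L^*f+D^*J=0\text{ for some }J\in C^\infty(\T^n;\R^{2m})\}.
\]
It contains the invariant density $f^0>0$ of $L$. Every strictly positive density in $\cV$ belongs to $\cK$, as one sees by taking $Z=J/f$. Applying \eqref{eq:sep} to the normalisation of $f+\varepsilon f^0$ and letting $\varepsilon\to0$, we find that $\int\phi f\ge0$ for all non-negative $f\in\cV$.

By the extension theorem of M.~Riesz, a positive linear functional on a subspace of $C(\T^n)$ containing a strictly positive function extends to a positive functional on $C(\T^n)$. So there is a finite measure $\nu\ge0$ with
\[
\int\phi f=\int f\,d\nu\qquad\text{for all }f\in\cV .
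\]

\emph{Step 2: an invariant supersolution.} Since $f^0\in\cV$, Section \ref{ss:prelim} provides $u\in L^1$ with $Lu=\phi-\nu$. Let $J$ be any smooth field. As $\int D^*J=0$, there is a smooth $f$ with $L^*f=-D^*J$. This $f$ belongs to $\cV$, and therefore
\[
\int u\,D^*J=-\int u\,L^*f=-\Big(\int\phi f-\int f\,d\nu\Big)=0 .
\]
Thus $Du=0$ and $Lu\le\phi$. By Proposition \ref{prop:liouville}, $u$ is constant. Hence $\phi=\nu\ge0$, which contradicts \eqref{eq:sep}.
\end{proof}

\subsection{The rate}
The upper bound rests on the following quantitative form of the Liouville property for bounded data.

\begin{proposition}[Almost invariant supersolutions]\label{prop:key}
There are $C$ and $\Lambda_0$, depending only on $F$ and $(a_{jl})$, with the following property. If $\Lambda\ge\Lambda_0$ and $v\in C^2(\T^n)$ satisfies
\begin{equation}\label{eq:hj}
Lv+\Lambda|Dv|\le1,\qquad\min v=0,
\end{equation}
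then $\int v\le C\Lambda^{-1}\log\Lambda$.
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(i)]
Let $\Lambda=\lambda/(3\sqrt m)$. By Lemma \ref{lem:reduction}(ii), it suffices to bound the distance to $\cK_\Lambda$. This set is convex, so
\begin{equation}\label{eq:dual}
\dist_{L^1}(\rho,\cK_\Lambda)=\sup_{\|\phi\|_\infty\le1}\ \inf_{f\in\cK_\Lambda}\int\phi\,(\rho-f).
\end{equation}
Since $\rho$ is bounded and $\cK_\Lambda$ is bounded in $L^\infty$, mollification shows that the supremum may be restricted to smooth $\phi$. Fix a smooth $\phi$ with $\|\phi\|_\infty\le1$.

\emph{Step 1: choice of the input.} For $w\in C^1(\T^n)$, let
\[
Z_w:=\frac{\Lambda\,Dw}{\sqrt{\Lambda^{-2}+|Dw|^2}},\qquad\text{so that }|Z_w|\le\Lambda .
\]
Let $\Phi(w)$ be the solution of \eqref{eq:poisson} for the operator $L+Z_w\cdot D$. By Section \ref{ss:prelim}, the range of $\Phi$ is bounded in $W^{2,n+1}$, hence relatively compact in $C^1$. This bound and the uniqueness for \eqref{eq:poisson} show that $\Phi$ is continuous on $C^1$. By Schauder's theorem, $\Phi$ has a fixed point $u$, which is smooth by elliptic regularity. With $Z:=Z_u$, we have
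\[
Lu+Z\cdot Du=c-\phi,\qquad c=\int\phi f,
\]
where $f\in\cK_\Lambda$ is the invariant density of $L+Z\cdot D$.

\emph{Step 2: the estimate.} From the definition of $Z$,
\[
Z\cdot Du\ge\frac{\Lambda|Du|^2}{\Lambda^{-1}+|Du|}\ge\max\{0,\ \Lambda|Du|-1\}.
\]
As $|c|\le1$, it follows that $Lu+\Lambda|Du|\le3$. So $v:=(u-\min u)/3$ satisfies \eqref{eq:hj}, and by Proposition \ref{prop:key},
\[
\int\phi\,(\rho-f)=\int\rho\,(\phi-c)\le-\int\rho\,Lu=-3\int v\,L^*\rho\le C\|L^*\rho\|_\infty\frac{\log\Lambda}\Lambda .
\]
We conclude by \eqref{eq:dual}.
\end{proof}

For the lower bound we cut off a function of the cross ratios over a logarithmic range of scales.

\begin{proof}[Proof of Theorem \ref{thm:rate}(ii)]
Fix a non-constant function $u$ of the form \eqref{eq:test}. Since $N\ge5$, Lemma \ref{lem:cross} gives $u\in W^{2,p}$ for some $p>1$, and $Lu\ne0$. The continuous affine functional $\rho\mapsto\int uL^*\rho=\int\rho Lu$ is therefore not identically zero on the convex set of $C^2$ densities. Hence the condition
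\begin{equation}\label{eq:generic}
\int u\,L^*\rho\ne0
\end{equation}
defines an open and dense subset. Let $\rho$ satisfy \eqref{eq:generic}.

Choose a smooth $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,-\frac9{20}]$ and to $1$ on $[-\frac25,\infty)$. For large $\lambda$, set
\[
u_\lambda:=u\;\chi\Big(\frac{\log r}{\log\lambda}\Big).
\]
This function vanishes where $r\le\lambda^{-9/20}$, so it is smooth on $\T^n$. By \eqref{eq:derivs},
\[
|Lu_\lambda|\le C\lambda^{9/10},\qquad|Du_\lambda|\le\frac C{\log\lambda}\,\mathbf 1_{E\cap\{r\le\lambda^{-2/5}\}} .
\]
By \eqref{eq:volume} and $N\ge5$, the last set has measure at most $C\lambda^{-6/5}$. For $f\in\cM_\lambda$, Lemma \ref{lem:reduction}(i) now gives
\begin{align*}
\Big|\int u_\lambda L^*\rho\Big|&\le\Big|\int(\rho-f)Lu_\lambda\Big|+\lambda\sqrt m\int f|Du_\lambda|\\
&\le C\lambda^{9/10}\|\rho-f\|_1+\frac{C\lambda}{\log\lambda}\Big(\|\rho-f\|_1+\|\rho\|_\infty\lambda^{-6/5}\Big).
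\end{align*}
The left side tends to $|\int uL^*\rho|>0$ by dominated convergence. Hence $\|\rho-f\|_1\ge c\,\lambda^{-1}\log\lambda$ for all large $\lambda$, with $c>0$ independent of $f$ and $\lambda$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The all-to-all Kuramoto system}
Consider $d$ oscillators with drift $\omega_i+\frac\kappa d\sum_k\sin(x_k-x_i)$, $\kappa>0$, of which $m$ are forced. Then $\lambda=\kappa/d$, $a_{jl}=1$, and there is a single class $I$, with $N=n=d-m$. The internal coupling is the vector field
\[
\frac\kappa d\sum_{k\in I}\big(\sin x_k\,\sC_I-\cos x_k\,\sS_I\big),
\]
which annihilates every $u$ with $Du=0$. If $n\ge5$, then for every $u$ as in \eqref{eq:test} the observable
\[
\phi=\tfrac12\Delta u+\sum_{j\in I}\omega_j\,\partial_ju
\]
has stationary expectation zero for all $\kappa$ and all $\eta$. These identities are what remains of the Watanabe--Strogatz constants in the presence of noise. They hold for arbitrary natural frequencies.

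For $m=1$, Theorem \ref{thm:response} shows that every non-constant $L^2$ observable of the unforced oscillators responds if and only if $d\le7$.

The twenty-oscillator network of \cite[Section 7.3]{DFGJN} has $m=2$ and $N=18$. For $1<p<8$, and in particular for $p=2$, it has an infinite-dimensional space of $L^p$ observables of the last eighteen phases for which all forcings of the first two are equally ineffective. The only such observables in $L^8$ are the constants. This is consistent with the non-zero response computed in \cite{DFGJN} for a smooth observable.

\subsection{A common sinusoidal input}
By Lemma \ref{lem:reduction}(ii), and since the positive statements were proved for $\cK_\Lambda$, Theorems \ref{thm:dense} and \ref{thm:rate} also hold with $\cK_\Lambda$ and $\Lambda$ in place of $\cM_\lambda$ and $\lambda$. In particular, consider $n$ identical uncoupled oscillators
\[
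dX^j=\big(Z_1(X)\cos X^j+Z_2(X)\sin X^j\big)\,dt+dW^j .
\]
For every $n$, a smooth feedback with $|Z|\le\Lambda$ brings their joint stationary law within $O(\Lambda^{-1}\log\Lambda)$ in total variation of any given $C^2$ density. Without noise, the same feedback could not change a single cross ratio.

\subsection{Coupling with two harmonics}
A second harmonic in the coupling removes the obstruction to linear response.

\begin{proposition}
In \eqref{eq:sde}, let $m=1$ and replace $a_{j1}\sin(Y-X^j)$ by $\Gamma(Y-X^j)$. Suppose that $\Gamma$ is smooth and real, with non-zero Fourier coefficients at two integers $0<k<l$. Then, for every $n$, every $\lambda>0$ and every $1<p<\infty$, each non-constant $\phi\in L^p(\T^n)$ has a non-zero response to some smooth $\eta$.
\end{proposition}

\begin{proof}
Lemma \ref{lem:response} does not use the form of the coupling. If the response vanishes, the solution $u$ of the Poisson equation depends only on $x$, and $\sum_j\Gamma(y-x_j)\partial_ju$ does not depend on $y$. Writing $\mathsf E_h:=\sum_je^{\mathrm ihx_j}\partial_j$, we get $\mathsf E_ku=\mathsf E_lu=0$. Since $[\mathsf E_k,\mathsf E_h]=\mathrm i(h-k)\mathsf E_{h+k}$, induction gives $\mathsf E_{l+\ell k}u=0$ for $\ell=0,\dots,n-1$. This is a Vandermonde system for the quantities $e^{\mathrm ilx_j}\partial_ju$, with nodes $e^{\mathrm ikx_j}$ that are distinct for almost every $x$. Hence $\nabla u=0$, and $\phi$ is constant.
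\end{proof}

\appendix

\section{Estimates for almost invariant supersolutions}\label{app}

This appendix proves Proposition \ref{prop:key}. Throughout, $v$ satisfies \eqref{eq:hj} with $\Lambda\ge1$. All constants are independent of $v$ and $\Lambda$.

\subsection{Local averages and their transport}
On $(-\pi,\pi)^n$ we use the coordinates $\xi_j=\tan(x_j/2)$, in which $\sin x_j\,\partial_j=\xi_j\partial_{\xi_j}$. The dilations $\xi\mapsto c\,\xi$, $c>0$, are the flow maps of $\sum_I\sS_I$, so they extend to elements of $G$. The group $G$ also contains the simultaneous rotations of all the phases.

For $z\in\T^n$ and $0<s\le1$, define
\[
\langle v\rangle_{z,s}:=\int_{\R^n}v(z+2\arctan\xi)\,w_s(\xi)\,d\xi,\qquad w_s(\xi):=c_ns^{-n}\Big(1-\frac{|\xi|^2}{s^2}\Big)_+^3 .
\]
Here $\arctan$ acts on each coordinate, and $c_n$ is chosen so that $\int w_s=1$. Let $B_{z,s}:=\{z+2\arctan\xi:|\xi|\le s\}$.

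We use the weak Harnack inequality \cite[Theorem 8.18]{GT} in the following form: if $v\ge0$ and $Lv\le1$, then for $R\le2$ the mean of $v$ on a Euclidean ball of radius $2R$ and centre $z'$ is at most $C(v(z')+R^2)$. Taking $R=2s$, we obtain
\begin{equation}\label{eq:harnack}
\langle v\rangle_{z,s}\le C\big(v(z')+s^2\big)\qquad\text{for every }z'\in B_{z,s}.
\end{equation}

The next lemma shows that an average at a scale larger than $\Lambda^{-1/2}$ can be moved by $G$ at a small cost.

\begin{lemma}[Transport of averages]\label{lem:transport}
For every $g\in G$ there is a constant $C_g$ such that, for all $z\in\T^n$ and $0<s\le1$,
\[
\langle v\circ g\rangle_{z,s}\le\exp\Big(\frac{C_g}{\Lambda s^2}\Big)\Big(\langle v\rangle_{z,s}+\frac{C_g}\Lambda\Big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lie} there is a path of diffeomorphisms $(g_t)_{0\le t\le T}$ from the identity to $g$ such that $\partial_tg_t=V_t\circ g_t$, where $V_t\in\{\pm\sC_l,\pm\sS_l\}$ is piecewise constant in $t$. Let $e(t):=\langle v\circ g_t\rangle_{z,s}$. Since $|V_tv|\le|Dv|\le(1-Lv)/\Lambda$, we have
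\begin{equation}\label{eq:eprime}
e'(t)\le\frac1\Lambda\Big(1-\big\langle(Lv)\circ g_t\big\rangle_{z,s}\Big).
\end{equation}

Let $L_t$ be the expression of $L$ in the chart $\xi\mapsto g_t(z+2\arctan\xi)$. On $\{|\xi|\le1\}$, it is uniformly elliptic and its coefficients are bounded in $C^2$, uniformly in $t\in[0,T]$ and $z$. Put $\chi:=1-|\xi|^2/s^2$. On $\{|\xi|\le s\}$ we have $0\le\chi\le1$ and $|\nabla\chi|^2=4(1-\chi)/s^2$. Using $s\le1$, we find constants $c,C,C'>0$ depending on $g$ such that, on this ball,
\[
L_t^*(\chi^3)\ge s^{-2}\big(c\,\chi(1-\chi)-C\chi^2\big)\ge-C's^{-2}\chi^3 .
\]
The first inequality isolates the term with two factors $\nabla\chi$, which is positive by ellipticity. The second follows from $(C+c)\chi^2\le c\chi+C'\chi^3$.

Thus $L_t^*w_s\ge-C's^{-2}w_s$. The function $w_s$ is $C^2$ with compact support, and $v\ge0$. An integration by parts gives $-\langle(Lv)\circ g_t\rangle_{z,s}\le C's^{-2}e(t)$. So \eqref{eq:eprime} yields
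\[
e'\le\Lambda^{-1}(1+C's^{-2}e),
\]
and the claim follows from Gr\"onwall's lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}
We start from a zero of $v$, find a point near the synchronous state $x=0$ where $v$ is small, and then spread this information over the torus.

\emph{Step 1: choice of constants.} Let $\Omega:=\{|\xi|<1/4\}$. Every point of $\T^n$ can be mapped into $\Omega$ by an element of $G$: first rotate so that no phase equals $\pi$, then dilate. By compactness, there are $g_1,\dots,g_M\in G$ such that the sets $g_i^{-1}(\Omega)$ cover $\T^n$.

Let $h:=\log|\xi|$ on $\{0<|\xi|\le1\}$. By \eqref{eq:sign},
\[
|Dh|\ge\sum_l\alpha_l\,\sS_lh=\sum_j(a_j\cdot\alpha)\frac{\xi_j^2}{|\xi|^2}\ge c_0:=\min_ja_j\cdot\alpha>0 .
\]
We also have $|Lh|\le C_0|\xi|^{-2}$. Fix $A\ge1$ with $C_0/A^2\le c_0/2$. For large $\Lambda$, choose $s_0=2^{-j_0}$, with $j_0\ge2$ an integer, such that
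\[
A\Lambda^{-1/2}\le s_0<2A\Lambda^{-1/2}.
\]
Then $j_0\le C\log\Lambda$.

\emph{Step 2: a small value at bounded distance from synchrony.} Let $z$ be a zero of $v$, and choose $i$ with $g_i(z)\in\Omega$. By \eqref{eq:harnack}, $\langle v\rangle_{z,s_0}\le C/\Lambda$. Lemma \ref{lem:transport} then gives $\langle v\circ g_i\rangle_{z,s_0}\le C_1/\Lambda$. For $\Lambda$ large, independently of $z$, the set $g_i(B_{z,s_0})$ is contained in $\{|\xi|<1/2\}$. Hence there is a point $x^*$ with
\[
|\xi(x^*)|<\tfrac12,\qquad v(x^*)\le C_1/\Lambda .
\]

\emph{Step 3: compression.} We claim that $v\le C\Lambda^{-1}\log\Lambda$ at some point of $B_{0,s_0}$. If $x^*\in B_{0,s_0}$ there is nothing to prove. Otherwise, fix $K>\max\{C_1/\log2,\ 2/c_0\}$ and minimise
\[
H:=v+\frac K\Lambda\,h\qquad\text{on }\{s_0\le|\xi|\le1\}.
\]
We have $H(x^*)\le(C_1-K\log2)/\Lambda<0$, while $H\ge0$ on $\{|\xi|=1\}$. At an interior minimum we would have $\nabla H=0$ and $LH\ge0$, and therefore
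\[
1\ge Lv+\Lambda|Dv|\ge-\frac K\Lambda\,Lh+K|Dh|\ge-\frac{KC_0}{\Lambda s_0^2}+Kc_0\ge\frac{Kc_0}2>1,
\]
which is impossible. So the minimum is attained on $\{|\xi|=s_0\}$, and it is negative. At that point $v<K\Lambda^{-1}\log(1/s_0)$, which proves the claim. By \eqref{eq:harnack}, we deduce
\begin{equation}\label{eq:small}
\langle v\rangle_{0,s_0}\le C\Lambda^{-1}\log\Lambda .
\end{equation}

\emph{Step 4: expansion.} Let $g\in G$ be the dilation $\xi\mapsto2\xi$. Then $\langle v\circ g\rangle_{0,s}=\langle v\rangle_{0,2s}$ for $s\le1/2$. Put $e_j:=\langle v\rangle_{0,2^js_0}$. Since $\Lambda s_0^2\ge1$, Lemma \ref{lem:transport} gives
\[
e_{j+1}\le\exp(C4^{-j})\Big(e_j+\frac C\Lambda\Big),\qquad0\le j<j_0 .
\]
The product of the exponential factors is bounded independently of $j_0$. With \eqref{eq:small}, we obtain
\[
\langle v\rangle_{0,1}=e_{j_0}\le C\Big(e_0+\frac{j_0}\Lambda\Big)\le C\,\frac{\log\Lambda}\Lambda .
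\]
One more application of Lemma \ref{lem:transport} gives the same bound for each $\langle v\circ g_i^{-1}\rangle_{0,1}$. The weight $w_1$ is bounded below on $\Omega$, the maps $g_i$ are fixed diffeomorphisms, and $v\ge0$. Hence
\[
\int v\le\sum_{i=1}^M\int_{g_i^{-1}(\Omega)}v\le C\sum_{i=1}^M\langle v\circ g_i^{-1}\rangle_{0,1}\le C\,\frac{\log\Lambda}\Lambda ,
\]
as required. \qed

\end{document}
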